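\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{parskip,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Preventive Cash Transfers and the Break-Even Price of Microinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

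\begin{abstract}
Cash transfers and microinsurance are two of the instruments used to keep households out of poverty. Microinsurance is costly to deliver, so it matters how far its premium can exceed expected claims before it stops saving public money. We study this question in the model of \citet{ACFM}. Household capital in excess of the poverty line grows at rate $r$, proportional losses destroy capital at mean rate $m$, and the household pays the premium. The government keeps the household out of poverty at least expected cost, discounted at rate $\delta$. We find two regimes. If $r\le\delta+m$, reactive transfers are optimal, and for a household at or below the poverty line all contracts have the same explicit break-even loading. If $r>\delta+m$, preventive transfers are optimal. Provided that losses can be arbitrarily close to total, the break-even loading is then infinite: at every loading, some excess-of-loss contract strictly lowers the government's cost for all initial capitals at once. In the preventive regime, the break-even premium of every contract is comparable to the gain it produces in expected power utility, with an explicit exponent $\Phi\in(0,1)$. In this regime, and with near-total losses, the share of capital guaranteed by an optimal excess-of-loss contract is asymptotic to a constant times $\gamma^{-1/(1-\Phi)}$ as the loading $\gamma$ tends to infinity.
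\end{abstract}

\section{Introduction}

A government that undertakes to keep households out of poverty bears part of their risk. When a flood or an illness destroys a household's productive assets, public transfers have to replace some of them. Microinsurance moves part of this burden to an insurer. However, the premium comes out of the household's income. It slows the accumulation of capital and raises the capital needed for subsistence. Whether the government gains therefore depends on the \textit{loading}, the proportion by which the premium exceeds expected claims.

This trade-off has been studied from several directions. \citet{Ikegami} and \citet{Janzen} compare social protection policies in poverty trap models by numerical dynamic programming. \citet{KP} introduce a piecewise-deterministic model of household capital with proportional losses, and ask whether insurance lowers the probability of falling into poverty. In that model, \citet{Henshaw} show that proportional insurance can raise this probability near the poverty line while lowering it at higher capital levels. \citet{FC} examine premium subsidies in a variant with additive losses. More recently, \citet{JQY} prove the existence of optimal capital injections for a lending group exposed to proportional shocks.

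The closest work to ours is \citet{ACFM}, who minimise the expected discounted transfers that keep a household in the Kovacevic--Pflug model above the poverty line. They report two numerical findings. First, it is often cheaper to be \textit{preventive}, topping capital up to a threshold above the line, than to be \textit{reactive}, restoring it only to the line. Second, microinsurance lowers the cost for loadings as high as $450\%$. They also note that a given contract stops being useful when its premium approaches the household's whole income (their Remark 7.1).

As the price rises, though, the cover can be reduced. This leads to the question studied here, which to our knowledge has not been considered before: \textit{is there a loading beyond which no contract reduces the cost of social protection?}

The answer links the two findings. Let $r$ be the growth rate of capital, $m$ the mean rate of proportional losses, $b$ the income per unit of capital and $\delta$ the discount rate. Prevention is strictly cheaper than reaction exactly when $r>\delta+m$. For contracts that are fixed at the outset and paid for by the household, we prove the following.

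\begin{enumerate}
\item If $r\le\delta+m$ and the household starts at or below the poverty line, every contract breaks even at the loading $b/(\delta+m)-1$. If $r>\delta+m$ and losses can be arbitrarily close to total, then at every loading some contract strictly lowers the cost for all initial capitals. Theorem \ref{thm:main} also decides, in every remaining case, whether the break-even loading is finite.
\item If $r>\delta+m$, the risk-neutral government values contracts, up to constant factors, through the utility $z^\Phi$ of the proportion $z$ of capital left after a loss. The exponent $\Phi\in(0,1)$ solves an explicit equation. The comparison is asymptotically exact for contracts with large break-even loadings (Theorem \ref{thm:utility}).
\item If $r>\delta+m$ and losses can be arbitrarily close to total, the share of capital guaranteed by an optimal excess-of-loss contract follows an exact power law as the loading tends to infinity. This requires no regularity of the loss distribution (Theorem \ref{thm:design}).
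\end{enumerate}

The mechanism is as follows. Under preventive transfers, the expected discounted time spent above capital $u$ is of order $u^{-\Phi}$. An indemnity is proportional to the capital $u$ held before the loss. After a loss that leaves a proportion $z$, it replaces public money as long as $u$ is at most of order $1/z$. Cover at depth $z$ is therefore worth about $\int_1^{1/z}u^{-\Phi}du$, which is unbounded as $z\downarrow0$ when $\Phi<1$.

Several ingredients are classical. Deductibles are optimal under the expected value principle \citep{Arrow}, and an agent with unbounded marginal utility may buy one at any loading. Here the marginal value of capital to the government never exceeds one, so the unbounded willingness to pay has a different, dynamic origin. Costly external funds give risk-neutral agents a reason to hedge \citep{FSS}, and \citet{ES} study reinsurance that minimises capital injections for additive claims. Power utilities are known to arise from discounted goal-reaching criteria in diffusion models \citep{Browne}. We also need the optimality of threshold strategies, which \citet{ACFM} check in their examples. It follows from a standard convexity argument, which we include only as a tool.

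Section \ref{sec:model} sets out the model and defines the break-even loading. Section \ref{sec:V} bounds the saving produced by a contract, and Section \ref{sec:threshold} estimates the time spent at high capital levels. The main results are in Sections \ref{sec:main} and \ref{sec:asym}. Section \ref{sec:types} applies them to three types of coverage, and Section \ref{sec:conclusion} concludes. The lemmas are proved in Appendix \ref{app}.

\section{The Stochastic Control Problem}\label{sec:model}

\subsection{Household Capital and Transfers}

We use the model of \citet{ACFM}. Losses occur at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process with intensity $\lambda>0$. The $i$th loss leaves a proportion $Z_i$ of the capital. The $Z_i$ are independent of the Poisson process, and are independent copies of a random variable $Z\in(0,1)$ with arbitrary distribution function $G_Z$. Between losses, capital grows at speed $r(X_t-x^*)$, where $r>0$ and $x^*>0$ is the poverty line. We write
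\[
k=rx^*,\qquad \mu=\E[Z],\qquad m=\lambda(1-\mu),\qquad z_0=\inf\{z:G_Z(z)>0\}.
\]
Thus $z_0=0$ means that losses can be arbitrarily close to total. This holds for the Beta and Kumaraswamy distributions used by \citet{ACFM}.

A strategy is an adapted, non-decreasing, right-continuous process $S$ of cumulative transfers, with $S_{0^-}=0$. For initial capital $x\ge0$, the controlled capital is
\begin{equation}\label{eq:X}
X_t=x+\int_0^t(rX_s-k)\,ds-\sum_{\tau_i\le t}(1-Z_i)X_{\tau_i^-}+S_t .
\end{equation}
The strategy is \textit{admissible} if $X_t\ge x^*$ for all $t\ge0$. Given $\delta>0$, its cost and the optimal cost are
\[
V^S(x)=\E_x\left[\int_{0^-}^\infty e^{-\delta t}dS_t\right],\qquad V(x)=\inf_{S\text{ admissible}}V^S(x).
\]
The \textit{threshold strategy} at level $y\ge x^*$ raises the capital to $y$ whenever it is lower. Its cost is
\begin{equation}\label{eq:Vy}
V_y(x)=(y-x)^++\E_x\Big[\sum_{i\ge1}e^{-\delta\tau_i}\big(y-Z_iX_{\tau_i^-}\big)^+\Big].
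\end{equation}
Since $\sum_i\E[e^{-\delta\tau_i}]=\lambda/\delta$, the reactive strategy $y=x^*$ costs
\begin{equation}\label{eq:reactive}
V_{x^*}(x)=\frac{\delta+m}{\delta}\,x^*-x\qquad\text{for }0\le x\le x^*.
\end{equation}

\subsection{Microinsurance and Its Break-Even Loading}

A \textit{contract} is a Borel function $R$ on $[0,1]$ with $0\le R(u)\le u$, giving the part of a proportional loss $u$ that the household retains. The proportion of capital left after a loss, and the rate of expected claims per unit of capital, are
\[
W=1-R(1-Z)\in[Z,1],\qquad q_R=\lambda\,\E[W-Z]\le m .
\]
We consider only contracts with $q_R>0$. An important example is the excess-of-loss (XL) contract $R_\eps(u)=\min\{u,1-\eps\}$ with $z_0<\eps\le1$. It gives $W=\max\{Z,\eps\}$, and we call $\eps$ its \textit{floor}.

At loading $\gamma$, the premium rate per unit of capital is $p_R=(1+\gamma)q_R$. We allow any $\gamma>-1$. The premium is deducted from the income $b>0$ generated by a unit of capital, and the contract is \textit{affordable} if $p_R<b$. In that case, as in Section 7 of \citet{ACFM}, the growth rate and the poverty line become
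\begin{equation}\label{eq:insured}
r^R=r\,\frac{b-p_R}{b}=r-\theta q_R,\qquad x^{*R}=\frac{b\,x^*}{b-p_R}=\frac{k}{r^R},\qquad\text{where }\ \theta:=\frac{r}{b}(1+\gamma).
\end{equation}
The insured problem is therefore \eqref{eq:X} with $(r^R,x^{*R},W)$ in place of $(r,x^*,Z)$. The constant $k$ is unchanged, and $m$ becomes $m-q_R$. We denote its optimal cost by $V^{R,\gamma}$, and put $V^{R,\gamma}=\infty$ if the contract is not affordable. Other insured quantities carry the superscript $R$.

Lowering $\gamma$ raises the capital under a given strategy and lowers the poverty line. Hence $V^{R,\gamma}(x)$ is non-decreasing in $\gamma$.

\begin{definition}
The break-even loading of the contract $R$, and the break-even loading of microinsurance, at initial capital $x$ are
\[
\Gamma_R(x)=\sup\{\gamma>-1:V^{R,\gamma}(x)<V(x)\},\qquad \Gamma(x)=\sup_R\Gamma_R(x),
\]
with the convention $\sup\emptyset=-1$.
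\end{definition}

\section{Analysis of $V$: Convexity and the Effect of a Contract}\label{sec:V}

The lemmas of this section and the next are written in the notation of the uninsured model. Except for Lemma \ref{lem:V}(d), they only use $Z\in(0,1]$, so they also apply to every affordable contract.

Let $\cV$ be the set of convex, $1$-Lipschitz functions on $[0,\infty)$ that vanish at infinity. Primes denote right derivatives. Every $f\in\cV$ is non-negative and non-increasing, and convexity gives
\begin{equation}\label{eq:slope}
0\le-uf'(u)\le\min\{u,f(0)\}.
\end{equation}
The discounted generator
\[
\cL f(u)=(ru-k)f'(u)+\lambda\,\E[f(uZ)-f(u)]-\delta f(u),\qquad u\ge x^*,
\]
is therefore bounded for each $f\in\cV$. The first lemma is a version of Lemma 3.3 of \citet{ACFM}.

\begin{lemma}\label{lem:dynkin}
Let $f\in\cV$ and let $S$ be admissible with finite cost. Then
\[
f(x)=V^S(x)-\E_x\left[\int_0^\infty e^{-\delta t}\cL f(X_t)\,dt\right]-N
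\]
for some $N\ge0$. If $S$ is the threshold strategy at level $y$ and $f'=-1$ on $[0,y_0)$, then $N\le(1+\lambda/\delta)(y-y_0)^+$.
\end{lemma}

\begin{lemma}\label{lem:V}
We have $V\in\cV$, and there is $y^\star\ge x^*$ with the following properties.
\begin{itemize}
\item[(a)] $V=V_{y^\star}$ and $V'=-1$ on $[0,y^\star)$. Moreover, $\cL V\ge0$ on $[x^*,\infty)$, with equality on $[y^\star,\infty)$.
\item[(b)] $\delta V(0)=k-(r-m-\delta)y^\star$.
\item[(c)] If $r\le\delta+m$, then $y^\star=x^*$.
\item[(d)] If $r>\delta+m$ and $Z<1$ almost surely, then $y^\star>x^*$ and $V$ is continuously differentiable.
\end{itemize}
\end{lemma}

By (b) and \eqref{eq:reactive}, $V_{x^*}(0)-V(0)=(r-m-\delta)(y^\star-x^*)/\delta$. For an uninsured household, prevention is thus strictly cheaper than reaction exactly when $r>\delta+m$. We call this the \textit{preventive regime}.

From now on, $y^\star$ is the optimal threshold of the uninsured problem and
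\[
w=-V'
\]
is the marginal value of capital in that problem. From any initial capital, a quick succession of losses forces a transfer with positive probability, so $V>0$. Since $V\in\cV$, it follows that $w$ is non-increasing, integrable and strictly positive.

\begin{remark}\label{rem:cont}
Under a threshold strategy, the capital at time $t$ is a continuous function of the growth rate, the threshold and the finitely many remaining proportions observed up to $t$. The same is true of each transfer in \eqref{eq:Vy}, and each such transfer is at most $y$. Consider a sequence of models whose growth rates and thresholds converge to positive limits, and whose remaining proportions, as functions of $Z$, converge in probability. Then the capitals at each time converge in probability and, by dominated convergence, the costs \eqref{eq:Vy} converge.
\end{remark}

We describe a contract by the measure
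\[
\nu_R(dz)=\lambda\,\mathbb{P}(Z\le z<W)\,dz,\qquad 0<z<1 .
\]
It has mass $q_R$, its density is at most $\lambda G_Z(z)$, and $\lambda\E[F(W)-F(Z)]=\int F'\,d\nu_R$ for absolutely continuous $F$. For the XL contract $R_\eps$, the density is $\lambda G_Z(z)\ind_{\{z<\eps\}}$. By \eqref{eq:insured},
\begin{equation}\label{eq:gen}
\cL f(u)-\cL^Rf(u)=\int u\,[\theta f'(u)-f'(uz)]\,\nu_R(dz).
\end{equation}
For the insured capital $X$ under the threshold strategy at level $y\ge x^{*R}$, put
\[
J^y_x(z)=\E_x\left[\int_0^\infty e^{-\delta t}X_t\,w(zX_t)\,dt\right],\qquad
\cE^y_x=\int J^y_x(z)\,\nu_R(dz)-\theta q_R\,J^y_x(1).
\]
Here $J^y_x(z)$ measures the benefit of a unit of cover at depth $z$, and $\theta J_x^y(1)$ the cost of paying for it. By \eqref{eq:slope},
\begin{equation}\label{eq:J1}
0<J^y_x(1)\le V(0)/\delta .
\end{equation}

\begin{proposition}\label{prop:sandwich}
Let $R$ be affordable, let $y^R$ be the optimal threshold of the insured problem, and let $y=\max\{y^\star,x^{*R}\}$. For every $x\ge0$,
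\[
\cE^y_x-(1+\lambda/\delta)(y-y^\star)\ \le\ V(x)-V^{R,\gamma}(x)\ \le\ \cE^{y^R}_x .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:dynkin} in the insured model to $f=V$ and a threshold $\tilde y\ge x^{*R}$. By \eqref{eq:gen},
\[
V(x)-V^{R,\gamma}_{\tilde y}(x)=\cE^{\tilde y}_x-\E_x\left[\int_0^\infty e^{-\delta t}\cL V(X_t)\,dt\right]-N .
\]
Both subtracted terms are non-negative, and $\tilde y=y^R$ gives the upper bound. For $\tilde y=y$, we have $\cL V(X_t)=0$, $N\le(1+\lambda/\delta)(y-y^\star)$ and $V^{R,\gamma}\le V^{R,\gamma}_y$. This gives the lower bound.
\end{proof}

\section{Threshold Strategies: Time Spent at High Capital Levels}\label{sec:threshold}

For small $z$, the size of $J^y_x(z)$ depends on how often the household is rich. Let
\[
\psi(s)=rs+\lambda(\E[Z^s]-1),\qquad s\ge0 .
\]
This is the Laplace exponent of the spectrally negative L\'evy process $rt+\sum_{\tau_i\le t}\log Z_i$ \citep[see][]{Kyprianou}. It is convex, with $\psi(0)=0$ and $\psi(\infty)=\infty$. Hence $\psi(s)/s$ is non-decreasing, and there is a unique $\Phi>0$ such that
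\begin{equation}\label{eq:Phi}
\psi(\Phi)=\delta .
\end{equation}
Since $\psi(1)=r-m$, the preventive regime is exactly the case $\Phi<1$, while $r=\delta+m$ corresponds to $\Phi=1$. For a contract $R$, define
\begin{equation}\label{eq:Lambda}
B_R=\int z^{\Phi-1}\nu_R(dz)\le\frac{\lambda}{\Phi},\qquad
\Lambda(R)=\frac{B_R}{q_R}=\frac{\E[W^\Phi-Z^\Phi]}{\Phi\,\E[W-Z]} .
\end{equation}
Thus $\Lambda(R)$ is the gain in expected utility $z^\Phi/\Phi$ per unit of expected claims. The insured exponent satisfies
\begin{equation}\label{eq:psiR}
\psi^R(\Phi)=\delta+\Phi\,(B_R-\theta q_R).
\end{equation}

Fix a threshold $y$. Let $T_u=\inf\{t:X_t\ge u\}$, and let $\sigma$ be the time of the first transfer. If $y\le x\le u$, the level $u$ is reached without overshoot.

\begin{lemma}\label{lem:passage}
Let $s>0$ and $y\le x\le u$.
\begin{itemize}
\item[(a)] If $\psi(s)\le\delta$, then $\E_x[e^{-\delta T_u}]\le(1+\lambda/\delta)(x/u)^s$.
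\item[(b)] If $s\le1$, $\psi(s)\ge\delta$ and $ry-k\ge d>0$, then $\E_x[e^{-\delta T_u};T_u<\sigma]\ge c\,(x/u)^s$. The constant $c\in(0,1)$ depends only on $s,y,d,k,\lambda$ and $\delta$.
\end{itemize}
\end{lemma}

The exact asymptotics of Section \ref{sec:asym} require the discounted occupation measure $\pi_x(du)=\int_0^\infty e^{-\delta t}\,\mathbb{P}_x(X_t\in du)\,dt$. Define
\[
h(u)=\sum_{j\ge0}a_j\,u^{-\Phi-j},\qquad a_0=1,\qquad a_j=\frac{k(\Phi+j-1)}{\psi(\Phi+j)-\delta}\,a_{j-1}.
\]
Series of this type are familiar from the theory of exponential functionals of L\'evy processes \citep{Patie}. The next lemma is in the spirit of the duality between storage and ruin \citep{AP}.

\begin{lemma}\label{lem:occupation}
Let $\Phi<1$ and $y>x^*$. Then $0<a_j\le(k/\delta)^j$, the series $h(u)$ converges for $u>x^*$, and
\[
\pi_x((u,\infty))=\kappa(x)h(u)\quad\text{for }u\ge x\vee y,\qquad\text{where }\ \kappa(x)=\frac{1}{\delta\,h(y)\,\E_y[e^{-\delta T_{x\vee y}}]} .
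\]
\end{lemma}

\section{Finite and Infinite Break-Even Loadings}\label{sec:main}

We first bound the price of any contract that lowers the cost. For $0<z\le1$, let
\[
\omega(z)=\begin{cases}z^{\Phi-1}&\text{if }\Phi<1,\\ 1+\log(1/z)&\text{if }\Phi=1,\\ 1&\text{if }\Phi>1.\end{cases}
\]

\begin{proposition}\label{prop:upper}
For each $x\ge0$ there is $C(x)<\infty$, independent of $R$ and $\gamma$, such that $V^{R,\gamma}(x)<V(x)$ implies
\[
\theta q_R\le C(x)\int\omega\,d\nu_R .
\]
\end{proposition}

\begin{proof}
If $\psi^R(\Phi)>\delta$, then \eqref{eq:psiR} gives $\theta q_R<B_R\le\int\omega\,d\nu_R$. Suppose therefore that $\psi^R(\Phi)\le\delta$. Let $X$ be the insured capital under its optimal threshold $y^R$, let $\pi_x$ be its occupation measure, and write $J=J^{y^R}_x$. The initial transfer is at most the total cost, so
\[
X_0\le x+V^{R,\gamma}(x)\le M:=x+V(x).
\]
For $t\le1$ we then have $x^*\le X_t\le Me^r$, and consequently
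\[
J(1)\ge e^{-\delta}x^*\,w(Me^r)>0 .
\]
On the other hand, \eqref{eq:slope} gives $u\,w(zu)\le\min\{u,V(0)/z\}$. By Lemma \ref{lem:passage}(a) with $s=\Phi$,
\[
J(z)\le\int_0^{V(0)/z}\pi_x((u,\infty))\,du\le\frac1\delta\int_0^{V(0)/z}\min\Big\{1,\Big(1+\frac\lambda\delta\Big)\Big(\frac Mu\Big)^{\Phi}\Big\}\,du\le C_1\,\omega(z),
\]
with $C_1$ independent of $R$ and $\gamma$. Proposition \ref{prop:sandwich} gives $\theta q_RJ(1)<\int J\,d\nu_R$, and the result follows.
\end{proof}

In the preventive regime there is a converse, and it is uniform in the initial capital.

\begin{proposition}\label{prop:lower}
Suppose that $r>\delta+m$. There is $c_0>0$, independent of $R$ and $\gamma$, such that if $\theta\le c_0\Lambda(R)$, then $R$ is affordable and $V^{R,\gamma}(x)<V(x)$ for every $x\ge0$.
\end{proposition}

\begin{proof}
Put $y=y^\star$ and $d=(ry-k)/2>0$. Let $c$ be the constant of Lemma \ref{lem:passage}(b) for $s=\Phi$, and set
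\[
c_1=c\,\min\Big\{1,\frac{\delta e^{-\lambda-\delta}\,y\,w(ye^r)}{V(0)}\Big\},\qquad c_0=\min\Big\{\frac{c_1}{2},\frac{d\,\Phi}{\lambda y}\Big\}.
\]
Let $\theta\le c_0\Lambda(R)$. Then $\theta q_R\le c_0B_R\le d/y$, so $r^Ry-k\ge d$. In particular, $R$ is affordable and $y>x^{*R}$. Also $\psi^R(\Phi)\ge\delta$ by \eqref{eq:psiR}. Hence Lemma \ref{lem:passage}(b) holds with the same constant $c$ in the insured and the uninsured model.

\textit{Step 1.} We show that, for $0<z<1$,
\begin{equation}\label{eq:harnack}
w(zu)\ge c\,z^{\Phi-1}w(u)\qquad\text{whenever }zu\ge y .
\end{equation}
Expose two uninsured households to the same losses, both under the threshold $y$, with initial capitals $zu$ and $(1+\rho)zu$, where $\rho>0$. The second is always at least as rich, so it never receives the larger transfer. Let $T_u$ and $\sigma$ refer to the first household. Before $\sigma$, the ratio of the second capital to the first is unchanged by losses. It increases between losses, because $\frac{d}{dt}\log X_t=r-k/X_t$. On $\{T_u<\sigma\}$, the second household therefore owns at least $(1+\rho)u$ at time $T_u$. The strong Markov property gives
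\[
V(zu)-V((1+\rho)zu)\ge\E_{zu}[e^{-\delta T_u};T_u<\sigma]\,\big(V(u)-V((1+\rho)u)\big).
\]
The expectation is at least $cz^\Phi$. Dividing by $\rho zu$ and letting $\rho\downarrow0$ proves \eqref{eq:harnack}.

\textit{Step 2.} We show that the insured household satisfies
\begin{equation}\label{eq:ratio}
H(x):=J^y_x(z)-c_1z^{\Phi-1}J^y_x(1)\ge0\qquad\text{for all }x\ge0\text{ and }0<z<1 .
\end{equation}
We may assume $x\ge y$, since $H$ is constant on $[0,y]$. Suppose first that $x\le y/z$, so that $\E_x[e^{-\delta T_{y/z}}]\ge cz^\Phi$. With probability $e^{-\lambda}$, no loss occurs during the unit of time that follows $T_{y/z}$, and then $y\le zX_t\le ye^r$ throughout that period. Hence, using \eqref{eq:J1},
\[
J^y_x(z)\ge cz^\Phi e^{-\lambda-\delta}\,\frac yz\,w(ye^r)\ge c_1z^{\Phi-1}\frac{V(0)}{\delta}\ge c_1z^{\Phi-1}J^y_x(1).
\]
If $x>y/z$, let $\zeta=\inf\{t:X_t\le y/z\}$. Then
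\[
H(x)=\E_x\left[\int_0^\zeta e^{-\delta t}X_t\big(w(zX_t)-c_1z^{\Phi-1}w(X_t)\big)dt\right]+\E_x\big[e^{-\delta\zeta}H(X_\zeta);\zeta<\infty\big].
\]
The first term is non-negative by \eqref{eq:harnack}, and the second by the case just treated.

\textit{Step 3.} Integrating \eqref{eq:ratio} against $\nu_R$ and using Proposition \ref{prop:sandwich}, we obtain
\[
V(x)-V^{R,\gamma}(x)\ge q_R\,J^y_x(1)\,\big(c_1\Lambda(R)-\theta\big)>0 . \qedhere
\]
\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:main}
Let $G_Z$ be any distribution on $(0,1)$ and let $x\ge0$.
\begin{itemize}
\item[(a)] If $r>\delta+m$, then $\Gamma(x)=\infty$ if and only if $z_0=0$. When $z_0=0$, at every loading $\gamma$, each XL contract with floor $\eps\le(c_0/\theta)^{1/(1-\Phi)}$ is affordable and strictly lowers the cost at all initial capitals.
\item[(b)] If $r\le\delta+m$ and $x\le x^*$, then for every contract $R$,
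\[
\Gamma_R(x)=\Gamma(x)=\frac{b}{\delta+m}-1 .
\]
\item[(c)] If $r\le\delta+m$ and $x>x^*$, then $\Gamma(x)=\infty$ if and only if $r=\delta+m$ and $z_0=0$.
\end{itemize}
In particular, suppose that $z_0=0$ and $x\le x^*$. Then microinsurance can lower the cost at every loading if and only if, without insurance, prevention is strictly cheaper than reaction.
\end{theorem}

\begin{proof}
Every measure $\nu_R$ is carried by $[z_0,1)$. If $z_0>0$ or $\Phi>1$, then $\omega$ is bounded there, and Proposition \ref{prop:upper} gives $\Gamma(x)<\infty$. This proves the ``only if'' statements in (a) and (c).

(a) If $z_0=0$, every $\eps\in(0,1]$ is a possible floor, and $\Lambda(R_\eps)\ge\eps^{\Phi-1}$. The claim follows from Proposition \ref{prop:lower}.

(b) By Lemma \ref{lem:V}(c), $V(x)$ is given by \eqref{eq:reactive}. The reactive strategy of the insured model costs
\[
\frac{\delta+m-q_R}{\delta}\cdot\frac{b\,x^*}{b-(1+\gamma)q_R}-x .
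\]
For an affordable contract, this is less than $V(x)$ exactly when $(1+\gamma)(\delta+m)<b$. That inequality also implies affordability, since $q_R\le m$. Conversely, suppose that $(1+\gamma)(\delta+m)\ge b$ and that $R$ is affordable. Then
\[
r^R=r\Big(1-\frac{p_R}{b}\Big)\le(\delta+m)\Big(1-\frac{q_R}{\delta+m}\Big)=\delta+m-q_R .
\]
By Lemma \ref{lem:V}(c), the reactive strategy is optimal in the insured model too. Hence $V^{R,\gamma}(x)\ge V(x)$.

(c) Let $r=\delta+m$, $z_0=0$ and $x>x^*$. Fix $\gamma$, take $R=R_\eps$ and let $\eps\downarrow0$. Then $q_R\to0$, the contract is eventually affordable, and $x^{*R}-x^*=O(q_R)$. Let $X^\eps$ be the insured capital under the threshold $x^{*R}$. We have $w(zu)=1$ for $z<\eps$ and $u\le x^*/\eps$. Proposition \ref{prop:sandwich} and \eqref{eq:J1} therefore give
\[
\frac{V(x)-V^{R,\gamma}(x)}{q_R}\ge\E_x\left[\int_0^\infty e^{-\delta t}X^\eps_t\,\ind_{\{X^\eps_t\le x^*/\eps\}}\,dt\right]-O(1).
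\]
By Remark \ref{rem:cont} and Fatou's lemma, the lower limit of the expectation is at least $\int_0^\infty e^{-\delta t}\,\E_x[X_t]\,dt$, where $X$ is the uninsured capital under the threshold $x^*$.

It remains to see that this integral is infinite. The process $X$ dominates the solution of \eqref{eq:X} with $S=0$, whose mean $g$ satisfies $g'=(r-m)g-k=\delta g-k$. Hence $e^{-\delta t}\E_u[X_t]\ge u-k/\delta$, and the integral diverges from any initial capital $u>k/\delta$. Since $x>x^*$, such a level is reached with positive probability.
\end{proof}

\begin{remark}
The loading in (b) is non-negative exactly when $b\ge\delta+m$. This is the condition under which \citet[Proposition 2.2]{ACFM} find lump-sum transfers no more expensive than perpetual income support.
\end{remark}

\section{Asymptotic Analysis: Expensive Microinsurance}\label{sec:asym}

Throughout this section, $r>\delta+m$. Let $\pi_x$ and $\kappa(x)$ refer to the uninsured household under its optimal threshold $y^\star$, and define
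\begin{equation}\label{eq:K}
A(x)=\Phi\,\kappa(x)\int_0^\infty t^{-\Phi}w(t)\,dt,\qquad D(x)=\int u\,w(u)\,\pi_x(du),\qquad K(x)=\frac{A(x)}{D(x)} .
\end{equation}
These constants are positive and finite, because $\Phi<1$, $w$ is bounded and integrable, and $u\,w(u)\le V(0)$. They depend only on the uninsured problem.

\begin{proposition}\label{prop:expansion}
Let $(R_n,\gamma_n)$ be contracts and loadings such that $\Lambda_n:=\Lambda(R_n)\to\infty$ and $\theta_n=O(\Lambda_n)$. Write $q_n$ and $B_n$ for $q_{R_n}$ and $B_{R_n}$. For every $x\ge0$,
\[
V(x)-V^{R_n,\gamma_n}(x)=A(x)B_n-D(x)\,\theta_nq_n+o(B_n).
\]
\end{proposition}

\begin{proof}
An index $n$ refers to the $n$th insured model, and $n$ is taken large.

\textit{Step 1: convergence of the models.} We have $q_n=B_n/\Lambda_n\to0$. The densities of the measures $\nu_n$ are bounded by $\lambda$, so
\begin{equation}\label{eq:ui}
\int F\,d\nu_n\to0\qquad\text{for every Lebesgue integrable $F$ on }(0,1).
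\end{equation}
Thus $B_n\to0$ and $\theta_nq_n=O(B_n)\to0$. Hence $R_n$ is affordable, $r_n\to r$, and $W_n\to Z$ in $L^1$. Let $\Phi_n$ solve $\psi_n(\Phi_n)=\delta$. As $\psi_n(s)/s$ is non-decreasing, $\delta/\Phi_n$ lies between $\delta/\Phi$ and $\psi_n(\Phi)/\Phi$. By \eqref{eq:psiR},
\begin{equation}\label{eq:Phin}
\Phi_n-\Phi=O(B_n).
\end{equation}

\textit{Step 2: convergence of the optimal thresholds $y_n^\star$.} The threshold $y^\star$ is admissible in the $n$th model. By Remark \ref{rem:cont},
\[
y_n^\star\le V^n(0)\le V^n_{y^\star}(0)\to V(0).
\]
So $(y_n^\star)$ is bounded. Along any subsequence on which $y_n^\star\to\tilde y$, the same remark gives $V^n(0)\to V_{\tilde y}(0)\ge V(0)$. Hence $V^n(0)\to V(0)$. Since $r_n-m_n-\delta\to r-m-\delta>0$, Lemma \ref{lem:V}(b) yields $y_n^\star\to y^\star$.

By Proposition \ref{prop:sandwich}, it now suffices to prove that, for any thresholds $y_n\to y^\star$, the functions $J_n=J^{y_n}_x$ satisfy
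\begin{equation}\label{eq:goal}
J_n(1)\to D(x),\qquad \int J_n\,d\nu_n=A(x)B_n+o(B_n).
\end{equation}
By Remark \ref{rem:cont}, the corresponding occupation measures $\pi^n$ converge weakly to $\pi_x$. As $u\,w(u)$ is bounded and continuous, the first limit follows.

\textit{Step 3: the behaviour of $J_n$ near zero.} Fix $u_0>\max\{x,y^\star,k/\delta\}$. By Lemma \ref{lem:occupation}, the measure $\pi^n$ has density $u^{-1-\Phi_n}\ell_n(u)$ on $(u_0,\infty)$, where
\[
\ell_n(u)=\kappa_n\sum_{j\ge0}(\Phi_n+j)\,a_{j,n}\,u^{-j},\qquad \kappa_n=\frac{\pi^n((u_0,\infty))}{h_n(u_0)} .
\]
We have $a_{j,n}\to a_j$ and $a_{j,n}\le(k/\delta)^j$, and $\pi_x$ has no atom at $u_0$. Hence $\kappa_n\to\kappa(x)$, the functions $\ell_n$ are uniformly bounded on $[u_0,\infty)$, and $\ell_n(u_n)\to\Phi\kappa(x)$ whenever $u_n\to\infty$.

Capital levels up to $u_0$ contribute at most $u_0/\delta$ to $J_n(z)$. The substitution $t=zu$ therefore gives, uniformly in $n$ and $z$,
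\[
J_n(z)=z^{\Phi_n-1}I_n(z)+O(1),\qquad I_n(z)=\int_{zu_0}^\infty t^{-\Phi_n}w(t)\,\ell_n(t/z)\,dt .
\]
The integrand is bounded by a constant times $t^{-(1+\Phi)/2}$ on $(0,1)$, and by a constant times $w(t)$ on $[1,\infty)$. So the $I_n$ are uniformly bounded and, by dominated convergence, $I_n(z_n)\to A(x)$ for every sequence $z_n\to0$. In particular, $I_n\to A(x)$ uniformly on $(0,1/\Lambda_n]$.

\textit{Step 4: integration.} The $O(1)$ term contributes $O(q_n)=o(B_n)$ to $\int J_n\,d\nu_n$. By the mean value theorem, \eqref{eq:ui} and \eqref{eq:Phin},
\[
\int|z^{\Phi_n-1}-z^{\Phi-1}|\,\nu_n(dz)\le|\Phi_n-\Phi|\int z^{\Phi/2-1}|\log z|\,\nu_n(dz)=o(B_n).
\]
Finally,
\[
\int_{z>1/\Lambda_n}z^{\Phi-1}\nu_n(dz)\le\Lambda_n^{1-\Phi}q_n=\Lambda_n^{-\Phi}B_n=o(B_n).
\]
Together with Step 3, these estimates prove the second part of \eqref{eq:goal}.
\end{proof}

The next theorem makes precise the sense in which the government acts like an agent with constant relative risk aversion $1-\Phi$.

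\begin{theorem}\label{thm:utility}
Suppose that $r>\delta+m$ and let $x\ge0$. With the constants of Propositions \ref{prop:upper} and \ref{prop:lower}, every contract $R$ satisfies
\[
c_0\,\Lambda(R)\le\frac rb\big(1+\Gamma_R(x)\big)\le C(x)\,\Lambda(R).
\]
Moreover, along any sequence of contracts with $\Lambda(R)\to\infty$,
\[
1+\Gamma_R(x)\sim\frac{b\,K(x)}{r}\cdot\frac{\E[W^\Phi-Z^\Phi]}{\Phi\,\E[W-Z]} .
\]
\end{theorem}

\begin{proof}
The bounds restate the two propositions. For the equivalence, fix $\rho\in(0,1)$ and apply Proposition \ref{prop:expansion} with $\theta_n=(1\pm\rho)K(x)\Lambda_n$. The saving is $\mp\rho A(x)B_n+o(B_n)$. For large $n$, it is thus negative at the larger loading and positive at the smaller one. Monotonicity in $\gamma$ completes the proof.
\end{proof}

We now determine how much cover is optimal when it is very expensive.

\begin{theorem}\label{thm:design}
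Suppose that $r>\delta+m$ and $z_0=0$, and let $x\ge0$. For each $\gamma$, the minimum of $V^{R,\gamma}(x)$ over all contracts is attained by an XL contract. Any choice of optimal floors $\eps^\star(\gamma)$ satisfies
\begin{equation}\label{eq:floor}
\eps^\star(\gamma)\sim\Big(\frac{b\,K(x)}{r\,\gamma}\Big)^{1/(1-\Phi)}\qquad\text{as }\gamma\to\infty .
\end{equation}
If, in addition, $G_Z(z)\sim g_0z^\alpha$ as $z\downarrow0$ for some $g_0,\alpha>0$, then
\begin{equation}\label{eq:saving}
V(x)-\min_RV^{R,\gamma}(x)\sim\frac{\lambda g_0A(x)(1-\Phi)}{(\alpha+\Phi)(\alpha+1)}\Big(\frac{b\,K(x)}{r\,\gamma}\Big)^{(\alpha+\Phi)/(1-\Phi)} .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Reduction to XL contracts.} This is the argument of \citet{Arrow}, applied to the generator. Given an affordable $R$, choose $\eps$ with $q_{R_\eps}=q_R$. This is possible because $q_{R_\eps}=\lambda\int_0^\eps G_Z(z)\,dz$ increases continuously from $0$ to $m$. The two models have the same growth rate and poverty line. The measure $\nu_R-\nu_{R_\eps}$ has total mass zero, is non-positive on $(0,\eps)$ and is non-negative on $[\eps,1)$. As $f=V^{R_\eps,\gamma}$ is convex, \eqref{eq:gen} gives
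\[
\cL^Rf(u)-\cL^{R_\eps}f(u)=\int uf'(uz)\,(\nu_R-\nu_{R_\eps})(dz)\ge0 .
\]
Thus $\cL^Rf\ge0$, and Lemma \ref{lem:dynkin} yields $f\le V^{R,\gamma}$.

\textit{Existence.} Let $\eps=0$ stand for no insurance. By Remark \ref{rem:cont}, the cost $V_y^{R_\eps,\gamma}(x)$ is continuous on the compact set
\[
\{(\eps,y):0\le\eps\le1,\ x^*\le y\le x+V(x),\ (r-\theta q_{R_\eps})y\ge k\}.
\]
This set contains every floor that lowers the cost, paired with its optimal threshold. The minimum is therefore attained, and Theorem \ref{thm:main}(a) shows that it is attained at some $\eps>0$.

\textit{Asymptotics.} Let $\gamma_n\to\infty$, let $\eps_n$ be optimal floors, and drop $x$ from the notation for the constants. Put
\[
\bar\eps_n=(K/\theta_n)^{1/(1-\Phi)},\qquad \Delta_n(\eps)=V(x)-V^{R_\eps,\gamma_n}(x),\qquad B(\eps)=\lambda\int_0^\eps z^{\Phi-1}G_Z(z)\,dz .
\]
Since $\Delta_n(\eps_n)>0$, Proposition \ref{prop:upper} gives $\theta_n\le C\Lambda(R_{\eps_n})$. So Proposition \ref{prop:expansion} applies to the floors $\eps=\eps_n$. It also applies to any fixed multiple $\eps$ of $\bar\eps_n$, because $\Lambda(R_\eps)\ge\eps^{\Phi-1}$. In both cases it reads
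\begin{equation}\label{eq:Delta}
\Delta_n(\eps)=A\int_0^\eps\big[1-(z/\bar\eps_n)^{1-\Phi}\big]\,dB(z)+o(B(\eps)).
\end{equation}
Fix $t\in(0,1)$. As $G_Z$ is non-decreasing, $B(t\eps)\le t^\Phi B(\eps)$. If $\eps_n\le t^2\bar\eps_n$ along a subsequence, then \eqref{eq:Delta} gives
\[
\Delta_n(t\bar\eps_n)-\Delta_n(\eps_n)\ge\big[A(1-t^{1-\Phi})(1-t^\Phi)+o(1)\big]B(t\bar\eps_n).
\]
If $\eps_n\ge t^{-2}\bar\eps_n$ along a subsequence, it gives
\[
\Delta_n(\bar\eps_n/t)-\Delta_n(\eps_n)\ge\big[A(t^{\Phi-1}-1)(1-t^\Phi)+o(1)\big]B(\eps_n).
\]
Both right-hand sides are eventually positive, which contradicts the optimality of $\eps_n$. Hence $\eps_n/\bar\eps_n\to1$, which is \eqref{eq:floor}. Evaluating \eqref{eq:Delta} at $\eps_n$ with $G_Z(z)\sim g_0z^\alpha$ gives \eqref{eq:saving}.
\end{proof}

\section{Three Types of Microinsurance}\label{sec:types}

Assume again that $r>\delta+m$. By Theorem \ref{thm:utility}, a family of contracts contains a cost-reducing member at every loading if and only if $\Lambda$ is unbounded on the family. This criterion separates the three types of coverage considered by \citet{ACFM}.

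\subsection{Proportional Microinsurance}

Let $R(u)=\eta u$ with $0\le\eta<1$, so that $W=Z+(1-\eta)(1-Z)$. By the concavity of $z^\Phi$ and monotone convergence,
\[
\sup_\eta\Lambda(R)=\lim_{\eta\uparrow1}\Lambda(R)=\frac{\E[(1-Z)Z^{\Phi-1}]}{1-\mu}.
\]
Proportional cover can therefore lower the cost at every loading if and only if $\E[Z^{\Phi-1}]=\infty$. Near-total losses must be sufficiently frequent, and it is not enough that they are possible.

\subsection{Excess-of-Loss Microinsurance}

The density of $\nu_{R_\eps}$ is non-decreasing on $(0,\eps)$, while $z^{\Phi-1}$ is decreasing. Chebyshev's integral inequality gives the upper bound in
\[
\eps^{\Phi-1}\le\Lambda(R_\eps)\le\eps^{\Phi-1}/\Phi .
\]
For every loss distribution, $1+\Gamma_{R_\eps}(x)$ is thus of order $\eps^{\Phi-1}$ over the range $z_0<\eps\le1$.

\subsection{Total-Loss Microinsurance}

Let $R(u)=u\ind_{\{u\le L\}}$, so that losses larger than $L$ are reimbursed in full. Since $Z^\Phi\ge Z$,
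\[
\Lambda(R)=\frac{\E[1-Z^\Phi;\,Z<1-L]}{\Phi\,\E[1-Z;\,Z<1-L]}\le\frac1\Phi .
\]
The break-even loadings of this family are always bounded. These contracts pay in the same rare events as XL contracts with a small floor. However, they rebuild all of the household's capital, most of which the government would not have had to replace.

\begin{example}
Let $Z\sim Beta(\alpha,1)$, so that $G_Z(z)=z^\alpha$. Then $m=\lambda/(\alpha+1)$, $\psi(s)=rs-\lambda s/(\alpha+s)$, and
\[
\Phi=\frac{\delta+\lambda-\alpha r+\sqrt{(\delta+\lambda-\alpha r)^2+4r\alpha\delta}}{2r}.
\]
In the preventive regime, proportional cover can lower the cost at every loading exactly when $\alpha+\Phi\le1$. This is equivalent to $\alpha<1$ and $(1-\alpha)(r-\lambda)\ge\delta$.

The microinsurance examples of \citet{ACFM} use $\alpha=1.25$, $\lambda=1$, $\delta=0.1$ and $b=3$, so that $\delta+m=49/90$. Keeping these values and varying $r$, Theorem \ref{thm:main} gives
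\[
\Gamma(x^*)=\begin{cases}221/49\approx4.51&\text{if }r\le49/90,\\ \infty&\text{if }r>49/90.\end{cases}
\]
Their growth rate $r=1.08$ falls in the second case, with $\Phi\approx0.244$. For these parameters, all proportional and total-loss contracts stop lowering the cost beyond some finite loading, whereas a suitable XL contract always lowers it. The optimal floor decays like a power of $\gamma$ with exponent about $-1.32$, and the saving with exponent about $-1.97$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In the model of \citet{ACFM}, one inequality governs both the value of prevention and the price at which microinsurance stops saving public money. For a household at or below the poverty line, all contracts break even at the same loading when $r\le\delta+m$. When $r>\delta+m$, contracts are valued through a power utility, and if near-total losses are possible, a suitable excess-of-loss contract lowers the cost at any loading.

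These results have limitations. The criterion is the government's cost, and a contract that lowers it need not benefit the household, which pays the premium. The infinite break-even loading relies on an infinite horizon, on unbounded growth, and on indemnities proportional to capital. The saving, though positive, becomes small at high loadings, as \eqref{eq:saving} shows. Finally, apart from the case in Theorem \ref{thm:main}(b), we obtain bounds and asymptotics for finite break-even loadings, but no closed formula.

It would be natural to study how the break-even loading grows with a finite planning horizon or with a ceiling on capital. Another open direction is to restrict attention to contracts that the household would accept voluntarily.

\appendix
\section{Mathematical Proofs}\label{app}

Let $\varphi_t(u)=x^*+(u-x^*)e^{rt}$ be the flow between losses. We use the following fact twice. Suppose that $F$ is bounded and continuous, and let $g(u)=\int_0^\infty e^{-(\lambda+\delta)t}F(\varphi_t(u))\,dt$. The substitution $v=\varphi_t(u)$ shows that $g$ is continuously differentiable for $u>x^*$, with
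\begin{equation}\label{eq:flow}
(ru-k)g'(u)=(\lambda+\delta)g(u)-F(u).
\end{equation}
At $u=x^*$ the flow is constant, so the right-hand side vanishes.

\subsection{Proof of Lemma \ref{lem:dynkin}}

\begin{proof}
The continuous part of $X$ is non-decreasing. The change of variables formula for finite variation processes therefore holds for the convex function $f$ with its right derivative. It gives
\[
e^{-\delta t}f(X_t)-f(x)=\int_0^te^{-\delta s}\cL f(X_s)\,ds-\int_{0^-}^te^{-\delta s}dS_s+N_t+M_t .
\]
Here $M$ is the martingale obtained by compensating the bounded jumps $e^{-\delta\tau_i}\big(f(Z_iX_{\tau_i^-})-f(X_{\tau_i^-})\big)$. With $S^c$ denoting the continuous part of $S$,
\[
N_t=\int_0^te^{-\delta s}\big(1+f'(X_s)\big)\,dS^c_s+\sum_{0\le s\le t}e^{-\delta s}\int_{X_s-\Delta S_s}^{X_s}\big(1+f'(u)\big)\,du\ge0 .
\]
Taking expectations and letting $t\to\infty$ gives the identity, with $N=\E_x[N_\infty]$. Under the threshold strategy, $S^c=0$ and each integral in the sum is at most $(y-y_0)^+$. Transfers occur only at time $0$ and at the times $\tau_i$, which gives the bound on $N$.
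\end{proof}

\subsection{Proof of Lemma \ref{lem:V}}

\begin{proof}
For $f\in\cV$, define
\[
\cP f(u)=\int_0^\infty\lambda e^{-(\lambda+\delta)t}\,\E[f(Z\varphi_t(u))]\,dt,\qquad \mathcal{T}f(x)=\min_{u\ge x\vee x^*}\{u-x+\cP f(u)\}.
\]
As $\varphi_t$ is affine, $\cP f$ is convex and continuous on $[x^*,\infty)$, and it vanishes at infinity. Let $y$ minimise $u+\cP f(u)$ over $u\ge x^*$. Then $\mathcal{T}f$ has slope $-1$ on $[0,y)$ and equals $\cP f$ on $[y,\infty)$, where its slope is at least $-1$. So $\mathcal{T}$ maps $\cV$ into itself. It is a contraction in the supremum norm with constant $\lambda/(\lambda+\delta)$, and $\cV$ is complete. Let $v$ be its fixed point and $y$ a corresponding minimiser.

By \eqref{eq:flow}, $\cL v=0$ on $[y,\infty)$. If $y>x^*$, then $(\cP v)'(y)=-1$, so $v$ is continuously differentiable. If $y=x^*$, the coefficient of $v'(y)$ in $\cL v(y)$ is zero. In either case, using $v(u)=v(0)-u$ on $[0,y]$,
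\[
\cL v(u)=k-\delta v(0)-(r-m-\delta)u=(r-m-\delta)(y-u)\qquad\text{for }x^*\le u\le y,
\]
where the second equality comes from $\cL v(y)=0$. Also
\[
\cL v(x^*)=(\lambda+\delta)\big(\cP v(x^*)-v(x^*)\big)\ge0,
\]
so $\cL v\ge0$ on $[x^*,y]$. Lemma \ref{lem:dynkin} now gives $v\le V$ and $v=V_y$. This proves (a) and (b) with $y^\star=y$.

If $r\le\delta+m$, the formula for $\cL v$ also shows that $\cL v\le0$ on $[x^*,y]$. Hence $\cL v=0$ on $[x^*,\infty)$, and (a) and (b) remain true with $y$ replaced by $x^*$. This proves (c).

For (d), suppose that $y=x^*$, so that $v=\cP v$ on $[x^*,\infty)$. Since $Z<1$, we have $v'(Zx^*)=-1$. Fatou's lemma, applied to difference quotients at $x^*$, gives
\[
1\ge-v'(x^*)\ge\lambda\mu\int_0^\infty e^{(r-\lambda-\delta)t}\,dt .
\]
The right-hand side exceeds $1$ when $r>\delta+m$. Hence $y>x^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:passage}}

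\begin{proof}
(a) Under the threshold strategy, $X$ has generator
\[
\mathcal{A}f(v)=(rv-k)f'(v)+\lambda\,\E[f(Zv\vee y)-f(v)],\qquad v\ge y .
\]
Take $f(v)=v^s+\lambda y^s/\delta$. Since $(Zv\vee y)^s\le(Zv)^s+y^s$, we get $(\mathcal{A}-\delta)f(v)\le(\psi(s)-\delta)v^s\le0$. Thus $e^{-\delta t}f(X_t)$, stopped at $T_u$, is a bounded supermartingale, and
\[
u^s\,\E_x[e^{-\delta T_u}]\le f(x)\le(1+\lambda/\delta)x^s .
\]

(b) Take $f(v)=v^s-L_0$ with $L_0=\max\{y^s,ksy^{s-1}/\delta\}$. Then $f\le0$ on $[0,y]$, and for $v\ge y$,
\[
\cL f(v)=(\psi(s)-\delta)v^s-ksv^{s-1}+\delta L_0\ge0 .
\]
Apply optional stopping to the capital without transfers at $T_u\wedge\sigma$. This gives
\[
x^s-L_0\le u^s\,\E_x[e^{-\delta T_u};T_u<\sigma].
\]
For $x\ge u_1:=(2L_0)^{1/s}$, the claim therefore holds with constant $1/2$. From $x<u_1$, the flow reaches $u_1\wedge u$ within time $u_1/d$ if no loss occurs. By the Markov property, the claim holds in all cases with $c=\frac12e^{-(\lambda+\delta)u_1/d}$.
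\end{proof}

\subsection{Proof of Lemma \ref{lem:occupation}}

\begin{proof}
As $\psi(s)/s$ is non-decreasing, $\psi(\Phi+j)-\delta\ge j\delta/\Phi\ge j\delta$. Hence $0<a_j/a_{j-1}\le k/\delta$. Moreover, $a_j/a_{j-1}\to k/r=x^*$, so the series converges for $u>x^*$ and may be differentiated term by term. Comparing coefficients gives
\begin{equation}\label{eq:adjoint}
(ru-k)h'(u)+\delta h(u)+\lambda\,\E[h(u)-h(u/Z)]=0,\qquad u>x^* .
\end{equation}
Let $\phi$ be bounded and continuous on $[y,\infty)$, and put $f(u)=\int\phi\,d\pi_u$. This function is bounded. It is continuous because the paths depend continuously on their starting point. Conditioning on the first loss and using \eqref{eq:flow}, we find that $f$ is continuously differentiable, that $f'(u)=O(1/u)$, and that
\[
\phi(u)=\delta f(u)+\lambda\,\E[f(u)-f(Zu\vee y)]-(ru-k)f'(u).
\]
Integrate this identity against $-h'(u)\,du$ over $(y,\infty)$. Integrate the first term by parts, and in the second write
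\[
f(u)-f(Zu\vee y)=\int_y^\infty f'(t)\,\ind_{\{t<u<t/Z\}}\,dt .
\]
Fubini's theorem applies because $f'(t)h(t)=O(t^{-1-\Phi})$. We obtain
\[
-\int_y^\infty\phi\,h'\,du=\delta h(y)f(y)+\int_y^\infty f'(t)\Big\{\delta h(t)+\lambda\,\E[h(t)-h(t/Z)]+(rt-k)h'(t)\Big\}\,dt .
\]
The last integral vanishes by \eqref{eq:adjoint}. Hence $\pi_y(du)=-h'(u)\,du/(\delta h(y))$ on $(y,\infty)$, which proves the lemma for $x\le y$. For $y<x\le u$, the strong Markov property at $T_x$ gives $\pi_y((u,\infty))=\E_y[e^{-\delta T_x}]\,\pi_x((u,\infty))$, and the result follows.
\end{proof}

\end{document}
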